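# Exact Limits of Learning from Incomplete and Inaccurate Supervision on Large Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**—Unlabeled data are often used to correct a small sample whose labels carry instance-dependent noise. This paper determines how much they can achieve when there are $N$ possible instances, each with a deterministic true label, and both the marginal distribution and the bounded noise rates are unknown. Let the hypothesis class have VC dimension $d$, with $M=N/d\to\infty$. Suppose that there are $n=NM^{-b+o(1)}$ noisy labels, where $0<b<1$ and $1/b$ is not an integer, and $m\sim cN/\log M$ unlabeled examples. We prove that the minimax excess risk of randomized proper learners, for the worst class, converges to the error of a best approximation by band-limited functions. This holds for one-sided noise, and for two-sided noise whose two bounds sum to less than one. Known class-priors do not change the limit, and improper learners gain at most a factor of two. If negatives are never flipped, each positive instance has flip probability $0$ or $h$, and $b<1/2$, the limit is
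$$\frac h2\,\min_{0\le x\le\pi/2}\frac{1-\sin x+x^2/(2\gamma)}{x+\cos x},\qquad \gamma=\lim\frac mN\log\frac{n^2}{Nd}.$$
For arbitrary flip probabilities in $[0,h]$, this formula is a lower bound, and for each $\gamma$ it is exact when $h$ is small enough.

**Index Terms**—semi-supervised learning, instance-dependent label noise, minimax lower bounds, sharp constants.

## 1 Introduction

Many learning tasks provide a few unreliable labels and a large pool of unlabeled data. In bug detection, for example, an inspection may overlook a defect, some defects are easier to overlook than others, and most files are never inspected.

Zhang, Zhao, Jiang and Zhou [1] formulated this problem as learning from incomplete and inaccurate supervision. They rewrite the true risk with importance weights and estimate the weights with the help of unlabeled data. For an empirical risk that contains the true weights, they state an excess risk bound of order $n^{-1/2}+m^{-1/2}$, given about $n$ labels of each kind and $m$ unlabeled examples. We ask how much unlabeled data can achieve when everything must be learned from the sample.

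The lower bounds of [2], [3] show that an error persists when the noisy distribution does not determine the best classifier. No amount of data removes that obstacle, so these bounds do not measure the value of an unlabeled example. We therefore study a setting where the weights are identifiable. There are $N$ instances, such as source files, and each has one true label. An instance can be drawn repeatedly, and it is labeled independently each time.

Repeated labels on one instance carry information about the noise. To use this information, the learner must know how likely each instance was to be repeated, and unlabeled data supply that knowledge. The resulting transition takes place when $m$ is of order $N/\log(N/d)$. In this range, almost all of the probability mass can lie on instances that appear in neither sample.

Our contributions are as follows. They hold under the scaling stated in the abstract, for randomized proper learners and the worst class of VC dimension $d$.

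(1) We find the exact limit of the minimax excess risk throughout the transition (Corollary 2). The lower bound holds even when the class-priors are known.

(2) We evaluate the limit in closed form for one-sided noise with two hardness levels, and for general one-sided noise whose bound $h$ is small enough in terms of $\gamma$. For all $h\le1/2$, the formula is accurate to $h^2/2$ (Theorem 5).

(3) We deduce that unlabeled data can save a polynomial factor in labels (Corollary 3). Take two hardness levels, a fixed $d$ and any $\epsilon>0$. If $m\gg N/\log N$, then $N^{1/2+\epsilon}$ labels give vanishing excess risk. If $m\ll N/\log N$, then $N^{1-\epsilon}$ labels leave excess risk at least $h/2-o(1)$.

Section 2 reviews related work, and Section 3 introduces the model. Sections 4 and 5 prove the upper and lower bounds. Section 6 evaluates the limit, and Section 7 concludes.

## 2 Related Work

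For instance-dependent noise, Im and Grigas [2] prove a lower bound proportional to the noise level. Zhu et al. [3] refine it through the relative signal strength. One-sided noise is closely related to positive-unlabeled learning with selection bias. In that setting, Coudray et al. [4] analyze a risk estimator that uses the true propensities, and Mansouri and Ben-David [5] give sample bounds for the realizable case. We assume neither known propensities nor realizability.

The closest work on removing an unknown bounded bias is that of Eden et al. [6]; see also [7]. They estimate a sum from samples whose distribution is pointwise close to a *known* reference distribution. They show that $k$-fold collisions reduce the bias geometrically in $k$, at a cost of order $N^{1-1/k}$ samples. The collision idea and these exponents are theirs. In our problem the reference distribution is seen only through the unlabeled sample, and we determine the exact cost of this restriction.

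The scale $N/\log N$ is familiar from the estimation of entropy, support size and $L_1$ distance [8], [9], [10], [11]. It also appears for treatment effects with discrete covariates [12]. Those results identify the sample size up to constant or logarithmic factors, which does not determine the risk at $cN/\log N$ samples. Cai and Low [13] obtain an exact constant for a nonsmooth functional in a Gaussian model. We know of no earlier exact limit for the trade-off between noisy labels and unlabeled data at this scale.

We borrow several techniques. Duality between estimators and pairs of priors is developed in [9], [10], [14], and matching priors at low frequencies is standard in Gaussian deconvolution [15]. Valiant and Valiant [8] analyze the Poisson kernel as a function of the square root of its mean, using Hermite polynomials. Our randomization step follows the argument for maximal lotteries [16]. Blanc [17] uses a related minimax argument for adversarial noise. The extremal functions in Section 6 are of the classical Bernstein type [18]. What makes our limit exact is that the variance bound in Theorem 2 and the indistinguishability bound in Lemma 3 have the same exponent, for every collision order.

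## 3 Preliminary

### 3.1 Learning from Incomplete and Inaccurate Supervision

**Notations and Settings.** Instance $j\in\{1,\dots,N\}$ has unknown probability $p_j$ and true label $y_j\in\{0,1\}$. Each time it is labeled, the observed label is $1$ with unknown probability $\eta_j$. Its *hardness*, in the terminology of [1], is $|\eta_j-y_j|$.

A *noise model* is a known pair of disjoint compact sets $S_0\ni0$ and $S_1\ni1$ in $[0,1]$, with the requirement $\eta_j\in S_{y_j}$. We assume that $S=S_0\cup S_1$ contains a point $\eta^\circ\in(0,1)$. Write $y(\eta)=\mathbf 1[\eta\in S_1]$, so that $y_j=y(\eta_j)$. For $0<h<1$, the main examples are:

- *one-sided noise*, with $S_0=\{0\}$ and $S_1=[1-h,1]$;
- *two-level noise*, with $S_0=\{0\}$ and $S_1=\{1-h,1\}$;
- *two-sided noise*, with $S_0=[0,h_N]$, $S_1=[1-h_P,1]$ and $0<h_P+h_N<1$.

Let $E_k$ be the error of the best uniform approximation to $y$ on $S$ by polynomials of degree at most $k$. Then $E_1>0$. In the first two examples $E_1=h/2$, because the error of $\eta+h/2$ equioscillates at $0$, $1-h$ and $1$.

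The learner receives $n$ labeled and $m$ unlabeled examples, all drawn independently from $p$. The risk of $g\in\{0,1\}^N$ is $R(g)=\sum_jp_j|g_j-y_j|$. The true and observed class-priors are $\sum_jp_jy_j$ and $\sum_jp_j\eta_j$.

**Definition 1** (Minimax Excess Risk)**.** For $d\ge1$, let
$$\mathcal E=\sup_{\mathcal G:\ \mathrm{VC}(\mathcal G)\le d}\ \inf_{\hat g}\ \sup_{p,\eta}\Big\{\mathbb E R(\hat g)-\min_{g\in\mathcal G}R(g)\Big\}.$$
The infimum is over randomized *proper* learners, whose output lies in $\mathcal G$. Define $\mathcal E^{\rm all}$ in the same way with unrestricted outputs.

Put $M=N/d$ and $L=\log M$. We fix the noise model and consider sequences with
$$M\to\infty,\qquad n=NM^{-b+o(1)},\qquad m=(c+o(1))N/L.\tag{1}$$
Here $0<c<\infty$, $0<b<1$, and $1/b$ is not an integer. The dimension $d$ may be fixed or growing. Set
$$K=\lfloor1/b\rfloor,\qquad \tau_k=2\sqrt{c(1-kb)}\quad(0\le k\le K).\tag{2}$$
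Constants denoted by $C$ may depend on fixed quantities, but not on $N$, $d$, $\mathcal G$, $p$ or $\eta$.

### 3.2 Analytic Tools

Let $\mathcal B(\tau)$ consist of the functions $w\mapsto\int\varphi(t)\cos(tw)\,dt$, where $\varphi$ is real, even, smooth and compactly supported in $(-\tau,\tau)$. These functions decay rapidly on $\mathbb R$, and $\mathcal B(\tau)$ is closed under multiplication by $w^2$. By prescribing moments of $\varphi$, we can find $\chi\in\mathcal B(\tau)$ with $1-\chi(w)=O(w^{2K})$ at zero.

We use three classical facts.

**(F1)** Let $X_1,\dots,X_N$ be independent and centered, and let $\mathrm{VC}(\mathcal G)\le d$. Then
$$\mathbb E\max_{g\in\mathcal G}\Big|\sum_jg_jX_j\Big|\le C\Big(d\sum_j\mathbb EX_j^2\Big)^{1/2}.$$
This follows from symmetrization, Dudley's integral and the uniform entropy bound for VC classes [19, Sections 2.2, 2.3 and 2.6]. Also, the class $\{|g-g'|:g,g'\in\mathcal G\}$ has VC dimension $O(d)$.

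**(F2)** The Hermite polynomials $H_k(x)=(-1)^ke^{x^2}(d/dx)^ke^{-x^2}$ satisfy $|H_k(x)|\le(2^kk!)^{1/2}e^{x^2/2}$ on $\mathbb R$ [20].

**(F3)** Let $f$ be even, entire and real on $\mathbb R$. Then $f\in\mathcal B(\tau)$ if and only if, for some $\tau'<\tau$ and every $i\geq 0$, we have $|f(w)|\le C_i(1+|w|)^{-i}e^{\tau'|\operatorname{Im}w|}$ on $\mathbb C$. This is the Paley–Wiener theorem [21, Theorem 7.22].

## 4 Learning with a Band-Limited Risk

We first bound differences of true risks by a quantity that can be estimated. We then estimate it with the help of unlabeled data and present the learner.

### 4.1 Rewriting the True Risk

Put $s_j=Np_j$. The risk depends on the products $s_jy(\eta_j)$, which we approximate by functions of the following kind.

**Definition 2** (Band-Limited Approximation)**.** Let $\mathcal T$ be the linear space of functions
$$F(s,\eta)=\sum_{k=0}^Kf_k(\sqrt s)\,\eta^k,$$
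where $f_k\in\operatorname{span}\{1,w^2\}+\mathcal B(\tau_k)$ and $f_k(w)=O(w^{2k})$ at zero. Define $V(b,c)$ as the infimum of $\alpha+\beta$ over $\alpha,\beta\ge0$ and $F\in\mathcal T$ such that
$$|F(s,\eta)-s\,y(\eta)|\le\alpha s+\beta\qquad\text{for all }s\ge0,\ \eta\in S.\tag{3}$$

The term $\eta^k$ will be estimated from $k$ labels on the same instance, which forces the factor $s^k$. The bandwidth $\tau_k$ measures how far unlabeled data can compensate for this factor.

Fix $F,\alpha,\beta$ satisfying (3), and define
$$\Gamma(g,g')=\frac1N\sum_j\Big[\big(s_j-2F(s_j,\eta_j)\big)(g_j-g'_j)+2(\alpha s_j+\beta)|g_j-g'_j|\Big].$$

**Theorem 1.** *We have $R(g)-R(g')\le\Gamma(g,g')$ for all $g,g'$. Moreover, some distribution $\rho$ on $\mathcal G$ satisfies*
$$\max_{g'\in\mathcal G}\mathbb E_{g\sim\rho}\Gamma(g,g')\le\alpha+\beta.$$

*Proof.* The first claim follows from (3) and the identity $R(g)-R(g')=N^{-1}\sum_j(s_j-2s_jy_j)(g_j-g'_j)$.

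For the second claim, let $g'$ have any distribution on $\mathcal G$, and let $g$ be an independent copy. Then $\mathbb E(g_j-g'_j)=0$ and $\mathbb E|g_j-g'_j|\le1/2$. Since $\sum_js_j=N$, we get $\mathbb E\Gamma(g,g')\le\alpha+\beta$. The minimax theorem for finite games completes the proof. □

### 4.2 Estimating $F$ via Incomplete Supervision

We use independent Poisson numbers of labeled and unlabeled examples, with means $n/2$ and $m-m^{2/3}$. These numbers exceed the available data with probability $o(1)$. We may therefore analyze the Poisson samples at an additive cost of $o(1)$. Put
$$\kappa=\frac N{m-m^{2/3}}\sim\frac Lc,\qquad \omega=\frac{2N}n=M^{b+o(1)}.$$
Both are eventually at least one. Let $U_j$ count the unlabeled occurrences of $j$, and let $Z_j$ count its positively labeled occurrences. All these counts are independent Poisson variables, with means $s_j/\kappa$ and $s_j\eta_j/\omega$.

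For an entire function $\phi$, define $\hat\phi(u)=\sum_{i=0}^u\binom ui\kappa^i\phi^{(i)}(0)$. The next lemma restates the classical Poisson–Charlier variance formula.

**Lemma 1.** *Let $\phi$ be entire, of exponential type, and real on $\mathbb R$. Let $U$ be Poisson with mean $s/\kappa$, and let $\zeta$ be a standard complex Gaussian, with $\mathbb E|\zeta|^2=1$. Then*
$$\mathbb E\hat\phi(U)=\phi(s),\qquad \operatorname{Var}\hat\phi(U)=\mathbb E\big|\phi(s+\sqrt{\kappa s}\,\zeta)-\phi(s)\big|^2.$$

*Proof.* The mean follows from $\mathbb E\binom Ui=(s/\kappa)^i/i!$. Put $\tilde s=s+\sqrt{\kappa s}\,\zeta$. For $\phi(z)=e^{xz}$, we have $\hat\phi(U)=(1+\kappa x)^U$. For real $x,x'$,
$$\mathbb E\big[(1+\kappa x)^U(1+\kappa x')^U\big]=e^{s(x+x')+\kappa sxx'}=\mathbb E\big[e^{x\tilde s}\,\overline{e^{x'\tilde s}}\big].$$
Comparing Taylor coefficients gives $\mathbb E\hat\phi(U)^2=\mathbb E|\phi(\tilde s)|^2$ for polynomials. Dominated convergence extends this to $\phi$, because $|\phi^{(i)}(0)|\le C^{i+1}$. Finally, $\mathbb E\phi(\tilde s)=\phi(s)$ by rotation invariance. □

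Write $f_k(w)=w^{2k}\phi_k(w^2)$. Each $\phi_k$ is entire, and $F(s,\eta)=\sum_k\phi_k(s)(s\eta)^k$. Our estimator is
$$W_j=\sum_{k=0}^K\hat\phi_k(U_j)\;\omega^k\,k!\binom{Z_j}k.$$

**Theorem 2.** *We have $\mathbb EW_j=F(s_j,\eta_j)$. Under (1), $\operatorname{Var}W_j\le(1+s_j)\,o(M)$, uniformly in $s_j$ and $\eta_j$.*

*Proof.* Unbiasedness follows from Lemma 1 and independence. For the variance, drop the index $j$. Write the $k$-th summand as $XY$, where $X=\hat\phi_k(U)$ and $Y=\omega^kk!\binom Zk$.

Apply Lemma 1 to $z^k$, with $\omega$ in place of $\kappa$ and $s\eta$ in place of $s$. This gives
$$\operatorname{Var}Y=\sum_{i=1}^k\binom ki^2i!\,\omega^i(s\eta)^{2k-i}\le C\omega^k(1+s)^{2k-1},$$
and hence $\mathbb EY^2\le C\omega^k(1+s)^{2k}$.

Choose $\theta<1$ so that the band-limited part of each $f_k$ has frequencies in $[-\theta\tau_k,\theta\tau_k]$. Then
$$|\phi_k(s)|\le C(1+s)^{1-k}\quad(s\ge0),\qquad |\phi_k'(z)|\le C(1+|z|)^{-k}e^{\theta\tau_k|\operatorname{Im}\sqrt z|}\quad(z\in\mathbb C).$$
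Outside the unit disc, these bounds follow from $\phi_k(z)=z^{-k}f_k(\sqrt z)$. Inside it, they follow from continuity.

We may assume $s>0$. Let $z$ lie on the segment from $s$ to $s+\sqrt{\kappa s}\,\zeta$. Since
$$|z-s|^2\ge2s(|z|-\operatorname{Re}z)=4s(\operatorname{Im}\sqrt z)^2,$$
we have $|\operatorname{Im}\sqrt z|\le\sqrt\kappa|\zeta|/2$. Moreover, either $s\le4\kappa|\zeta|^2$ or $|z|\ge s/2$, so $(1+s)/(1+|z|)\le2+4\kappa|\zeta|^2$. Integrating $\phi_k'$ along the segment gives
$$\operatorname{Var}X\le C(1+s)^{1-2k}\,\mathbb E\Big[\kappa|\zeta|^2(1+\kappa|\zeta|^2)^{2k}e^{\theta\tau_k\sqrt\kappa|\zeta|}\Big].$$
Now $\tau_k\sqrt\kappa|\zeta|\le\tau_k^2\kappa/4+|\zeta|^2$, and $|\zeta|^2$ is exponential with mean one. As $\theta<1$, the expectation is at most $C\kappa^{2k+1}e^{\theta\tau_k^2\kappa/4}$. Therefore
$$\operatorname{Var}(XY)=\operatorname{Var}X\;\mathbb EY^2+(\mathbb EX)^2\operatorname{Var}Y\le(1+s)\,M^{kb+\theta(1-kb)+o(1)}.$$
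Since $kb<1$, we have $kb+\theta(1-kb)<1$. There are only $K+1$ summands, so the theorem follows. □

### 4.3 Our Approach

Form $\hat\Gamma$ from $\Gamma$ by replacing $F(s_j,\eta_j)$ with $W_j$ and every other occurrence of $s_j$ with $\kappa U_j$. The learner finds a distribution $\rho$ on $\mathcal G$ that minimizes $\max_{g'\in\mathcal G}\mathbb E_{g\sim\rho}\hat\Gamma(g,g')$, and outputs one draw from it.

**Corollary 1** (Upper Bound)**.** *Under (1), $\limsup\mathcal E\le V(b,c)$.*

*Proof.* By Theorem 1, the expected excess risk is at most $\alpha+\beta+2\,\mathbb E\max_{g,g'}|\hat\Gamma-\Gamma|+o(1)$. We have $\operatorname{Var}(\kappa U_j)=\kappa s_j$ and $\sum_j(1+s_j)=2N$. Theorem 2 and (F1) then give
$$\mathbb E\max_{g,g'}|\hat\Gamma-\Gamma|\le\frac CN\sqrt{dN\cdot o(M)}=o(1).$$
Take the infimum over $F,\alpha,\beta$. □

*Remark 1.* The learner uses the size of the labeled sample, but never the locations of the observed negatives. The next section shows that these locations cannot improve the limit.

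## 5 Limits of Learning, Even with Class-Priors

We turn the approximation problem into a signed measure and show that this measure is almost invisible in the counts. Its positive and negative parts then define hard learning problems.

### 5.1 A Signed Measure with Spectral Gaps

**Lemma 2.** *For every $\epsilon\in(0,1)$, there is a signed measure $\Sigma$ on $[0,\infty)\times S$ that annihilates $\mathcal T$ and satisfies*
$$\int d|\Sigma|\le1,\qquad\int s\,d|\Sigma|\le1,\qquad\int s\,y(\eta)\,d\Sigma\ge(1-\epsilon)V(b,c).$$

*Proof.* On the continuous functions on the compact space $[0,\infty]\times S$, define
$$\|\Phi\|=\inf\Big\{\alpha+\beta:\ \alpha,\beta\ge0,\ |\Phi|\le\frac{\alpha s+\beta}{1+s}\Big\}.$$
This norm lies between $\|\Phi\|_\infty$ and $2\|\Phi\|_\infty$. The number $V=V(b,c)$ is the distance from $sy/(1+s)$ to the subspace $\{F/(1+s):F\in\mathcal T\}$.

The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ of dual norm at most one that annihilates this subspace and has $\int\frac{sy}{1+s}\,d\sigma=V$. The bound on the dual norm implies
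$$\int\frac s{1+s}\,d|\sigma|\le1,\qquad\int\frac1{1+s}\,d|\sigma|\le1.$$
Let $\sigma_\infty$ be the part of $\sigma$ at $s=\infty$, viewed as a measure on $S$. Let $\Sigma'$ be $\sigma/(1+s)$ restricted to finite $s$.

Take $\chi\in\mathcal B(\tau_K)$ with $1-\chi=O(w^{2K})$. For $a\ge1$ and $k\le K$, the function $s(1-\chi(\sqrt s/a))\eta^k$ belongs to $\mathcal T$. After division by $1+s$, it is uniformly bounded and equals $\eta^k$ at infinity. At each finite $s$, it tends to zero as $a\to\infty$. Hence $\int\eta^k\,d\sigma_\infty=0$ for all $k\le K$.

It follows that both $\Sigma'$ and $\delta_a\otimes\sigma_\infty$ annihilate $\mathcal T$, where $\delta_a$ is the unit mass at $s=a$. For large $a$, the measure
$$\Sigma=(1+1/a)^{-1}\big(\Sigma'+a^{-1}\delta_a\otimes\sigma_\infty\big)$$
has all the required properties. □

Write $\operatorname{Poi}(u;\mu)$ and $\operatorname{Bin}(k;u,q)$ for Poisson and binomial probabilities.

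**Lemma 3.** *For $\Sigma$ as in Lemma 2, there is a constant $C$ such that, for all $0\le k\le K$, $u\ge k$ and $0<\lambda\le1$,*
$$\Big|\int\operatorname{Poi}(u;\lambda s)\,\eta^k\,d\Sigma\Big|\le C\exp\Big(-\frac{\tau_k^2}{8\lambda}\Big).$$

*Proof.* Let $\hat\Sigma_k(t)=\int\cos(t\sqrt s)\,\eta^k\,d\Sigma$. This function is even, continuous and bounded by one. For every $f\in\mathcal B(\tau_k)$, the function $s^kf(\sqrt s)\eta^k$ lies in $\mathcal T$. Thus the distributional derivative of order $2k$ of $\hat\Sigma_k$ vanishes on $(-\tau_k,\tau_k)$. On that interval, $\hat\Sigma_k$ equals a polynomial $P_k$ of degree less than $2k$, with $P_0=0$.

Fourier inversion gives $\operatorname{Poi}(u;\lambda w^2)=\int\psi_u(t)\cos(tw)\,dt$, where
$$\psi_u(t)=\frac{(-1)^u}{2\sqrt{\pi\lambda}\;4^uu!}\,H_{2u}\Big(\frac t{2\sqrt\lambda}\Big)e^{-t^2/(4\lambda)}.$$
By (F2) and $\binom{2u}u\le4^u$, we have $|\psi_u(t)|\le\lambda^{-1/2}e^{-t^2/(8\lambda)}$ for every $u$.

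The function $\operatorname{Poi}(u;\lambda w^2)$ vanishes to order $2u\ge2k$ at zero, so $\int\psi_uP_k=0$. The integral in the lemma therefore equals
$$\int\psi_u\hat\Sigma_k=\int_{|t|\ge\tau_k}\psi_u(t)\big(\hat\Sigma_k(t)-P_k(t)\big)\,dt.$$
On this range, $t^2\ge\tau_k^2+(|t|-\tau_k)^2$. After the factor $e^{-\tau_k^2/(8\lambda)}$ is extracted, the remaining Gaussian integral is bounded uniformly for $\lambda\le1$. □

### 5.2 The Lower Bound

**Theorem 3.** *Under (1), we have $\liminf\mathcal E\ge V(b,c)$ and $\liminf\mathcal E^{\rm all}\ge V(b,c)/2$. Both bounds hold even if the learner is given the exact true and observed class-priors.*

*Proof.* Fix $\epsilon\in(0,1)$, and take $\Sigma$ from Lemma 2. Give the learner independent Poisson numbers of labeled and unlabeled examples, with means $n'=2n$ and $m'=m+m^{2/3}$. With probability $1-o(1)$, these contain samples of the original sizes. Put
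$$\lambda=(1-\epsilon)\frac{n'+m'}N,\qquad\lambda_*=(1+\epsilon)\lambda\sim\frac{(1-\epsilon^2)c}L,\qquad q=\frac{n'}{n'+m'}=M^{-b+o(1)}.$$

**Step 1: two laws for an instance.** For proper learners, let $\nu_1=2\Sigma_+$ and $\nu_0=2\Sigma_-$. Since $1,s\in\mathcal T$, each $\nu_z$ has total mass at most one and satisfies $\int s\,d\nu_z\le1$.

For unrestricted learners, replace each $\nu_z$ by $(\nu_z+\nu_*)/2$. Here $\nu_*$ is the probability measure on $\{1\}\times\{0,1\}$ that makes $\int s(1-2y)\,d(\nu_0+\nu_1)=0$ after the replacement.

In either case, put $D_z=\int s(1-2y)\,d\nu_z$ and write $D_z=\bar D+(1-2z)v$. In the proper case, $v\ge2(1-\epsilon)V(b,c)$. In the unrestricted case, $v\ge(1-\epsilon)V(b,c)$ and $\bar D=0$.

For large $M$, define a probability measure $\mu_z$ as the sum of three parts:

- the damped measure $(1-\epsilon)e^{-\epsilon\lambda s}\nu_z$;
- a background of weight $L^{-2}$, under which $\eta=\eta^\circ$ and $\lambda s$ is exponential with rate $\epsilon$;
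- an atom at $(0,0)$ carrying the remaining weight.

Dominated convergence for the first part, and direct calculation for the second, give
$$\int s\,d\mu_z\le1,\qquad\int s^2\,d\mu_z=o(L),\qquad\int(1+s)(1-e^{-\lambda s})\,d\mu_z=o(1).\tag{4}$$
For the middle estimate, note that $\lambda se^{-\epsilon\lambda s}$ is bounded and tends to zero pointwise.

**Step 2: the two laws give almost the same counts.** Draw $(s,\eta)\sim\mu_z$, and give an instance the probability $(1-\epsilon)s/N$. Suppose that it occurs $u$ times, that $k$ of these occurrences are labeled, and that $l$ labels are positive. The law of $(u,k,l)$ is
$$Q_z(u,k,l)=\operatorname{Bin}(k;u,q)\int\operatorname{Poi}(u;\lambda s)\operatorname{Bin}(l;k,\eta)\,d\mu_z.$$
For $l\le k\le\min(u,K)$, the background gives
$$Q_0(u,k,l)\ge C^{-1}L^{-2}(1+\epsilon)^{-u}\operatorname{Bin}(k;u,q).$$

Next, $e^{-\epsilon\lambda s}\operatorname{Poi}(u;\lambda s)=(1+\epsilon)^{-u}\operatorname{Poi}(u;\lambda_*s)$. Expand $\operatorname{Bin}(l;k,\eta)$ in powers of $\eta$, and apply Lemma 3 to each power. Since $\tau_0\ge\dots\ge\tau_k$, we obtain, for $u\ge1$,
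$$|Q_1-Q_0|(u,k,l)\le C(1+\epsilon)^{-u}\operatorname{Bin}(k;u,q)\,e^{-\tau_k^2/(8\lambda_*)}.$$
The same bound holds at $u=0$. Indeed, by Lemma 3 with $k=0$, the two marginal probabilities of each $u\ge1$ differ by at most $C(1+\epsilon)^{-u}e^{-\tau_0^2/(8\lambda_*)}$, and we may sum over $u\geq 1$.

The remaining outcomes satisfy
$$Q_z(k>K)\le\int(q\lambda s)^{K+1}d\mu_z\le Cq^{K+1}.$$
To bound the squared Hellinger distance, use $(Q_1-Q_0)^2/Q_0$ for $k\le K$ and $Q_1+Q_0$ for $k>K$. With $\operatorname{Bin}(k;u,q)\le(uq)^k$, this gives
$$\sum_{u,k,l}\big(\sqrt{Q_1}-\sqrt{Q_0}\big)^2\le CL^2\sum_{k=0}^Kq^ke^{-\tau_k^2/(4\lambda_*)}+Cq^{K+1}=o(1/M).\tag{5}$$
The last equality holds because the $k$-th term is $M^{-kb-(1-kb)/(1-\epsilon^2)+o(1)}$, with $kb<1$, and because $(K+1)b>1$.

**Step 3: the class and the random problem.** Set aside three *reservoir* instances, with $\eta=0$, $\eta^\circ$ and $1$. From the rest, form $d$ blocks, each consisting of two halves of size $J=\lfloor(N-3)/(2d)\rfloor$. Call these $2dJ=(1-o(1))N$ instances *ordinary*. Leftover instances receive probability zero.

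For $\xi\in\{0,1\}^d$, let $g^\xi$ be positive on half $\xi_i$ of block $i$ and negative on the other half. Let it be correct on the reservoirs and zero on the leftovers. These classifiers form a class $\mathcal G$ of VC dimension $d$.

Draw $\xi$ uniformly, and put $z_j=g^\xi_j$. Independently for each ordinary $j$, draw $(s_j,\eta_j)\sim\mu_{z_j}$ and set $p_j=(1-\epsilon)s_j/N$.

We now use the reservoirs to fix the total mass and both class-priors. Let
$$T=\sum_{j\text{ ordinary}}p_j(1,\eta_j,y_j)\in\mathbb R^3.$$
The conditional mean of $T$ does not depend on $\xi$. By (4), we have $\mathbb ET_1\le1-\epsilon$ and $\mathbb E\|T-\mathbb ET\|^2=o(L/N)=o(1/m)$.

Let $A$ be the matrix whose columns are $(1,\eta,y(\eta))$ for the three reservoirs. It is invertible because $y(\eta^\circ)\ne\eta^\circ$. Give the reservoirs the masses
$$r=r^\circ-A^{-1}(T-\mathbb ET),\qquad r_i^\circ=(1-\mathbb ET_1)/3\ge\epsilon/3.$$
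We condition on $r\ge0$, an event of probability $1-o(1)$. The total mass is then exactly one. Both class-priors are nonrandom, so revealing them gives no information.

Consider an *ideal experiment* that omits this conditioning and generates the reservoir counts from $r^\circ$. The squared Hellinger distance between Poisson laws with means $a$ and $a'$ is at most $(a-a')^2/a'$. Moreover, $(n'+m')\,\mathbb E\|r-r^\circ\|^2=o(1)$. Hence the joint laws of $\xi$, the ordinary parameters and the data in the two experiments differ by $o(1)$ in total variation.

**Step 4: the excess risk.** The excess risk of a learner $\hat g$ is at least
$$X=\sum_{j\text{ ordinary}}p_j(1-2y_j)(\hat g_j-z_j).$$
We have $|X|\le T_1$, which has bounded second moment in both experiments. We may therefore compute $\mathbb EX$ in the ideal experiment, with error $o(1)$.

In that experiment, the conditional mean of $s_j(1-2y_j)$, given $\xi$ and all the data, depends only on $z_j$ and the counts at $j$. When these counts are zero, it equals $(1-\epsilon)D_{z_j}+o(1)$. By (4), nonzero counts contribute $o(1)$ in $L^1$. Thus
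$$\mathbb EX=\frac{(1-\epsilon)^2}N\sum_{j\text{ ordinary}}\mathbb E\Big[\bar D(\hat g_j-z_j)+v\,\mathbf 1[\hat g_j\ne z_j]\Big]+o(1).$$
The terms containing $\bar D$ sum to zero. In the proper case, this is because every member of $\mathcal G$ is positive on exactly $dJ$ ordinary instances. In the unrestricted case, $\bar D=0$.

The blocks are independent. Flipping $\xi_i$ interchanges $Q_0$ and $Q_1$ on $2J\le M$ instances. By (5) and the subadditivity of squared Hellinger distance, this changes the law of the data by $o(1)$ in total variation. Hence $\Pr[\hat g_j\ne z_j]\ge1/2-o(1)$, uniformly in $j$, and
$$\mathbb EX\ge(1-\epsilon)^2v/2-o(1).$$
Letting $\epsilon\to0$ proves both bounds. □

Combining Corollary 1 and Theorem 3 gives the main result.

**Corollary 2** (Exact Limit)**.** *For every noise model and every sequence satisfying (1),*
$$\lim\mathcal E=V(b,c),$$
*whether or not the class-priors are given. Every limit point of $\mathcal E^{\rm all}$ lies in $[V(b,c)/2,\,V(b,c)]$.*

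## 6 Evaluating the Limit

### 6.1 An Extremal Problem

For $\gamma>0$ and $0\le x\le\pi/2$, define
$$\alpha_x=\frac{1-\sin x}{x+\cos x},\qquad\beta_x=\frac{x^2}{2\gamma(x+\cos x)},\qquad\Lambda(\gamma)=\min_x(\alpha_x+\beta_x).$$
Set $\Lambda(0)=1$. The derivative of $\alpha_x+\beta_x$ is negative at $0$ and positive at $\pi/2$, so every minimizer is interior. The minimizers tend to $0$ as $\gamma\to0$, and to $\pi/2$ as $\gamma\to\infty$. It follows that $\Lambda$ is strictly decreasing, that $\Lambda(0+)=1$, and that $\Lambda(\gamma)\sim\pi/(4\gamma)$ at infinity.

Let $\mathcal A_\gamma$ consist of the entire functions $G$ that are real on $\mathbb R$ and satisfy, for some $C$,
$$G(0)=0,\qquad G'(0)=1,\qquad|G(s)|\le C(1+|s|)e^{2\sqrt\gamma|\operatorname{Im}\sqrt s|}\quad(s\in\mathbb C).$$

**Theorem 4.** *For each $x\in(0,\pi/2)$, some $G_x\in\mathcal A_\gamma$ satisfies $|G_x(s)|\le\alpha_xs+\beta_x$ on $[0,\infty)$. Conversely, if $G\in\mathcal A_\gamma$ and $|G(s)|\le\alpha s+\beta$ on $[0,\infty)$, then $\alpha+\beta\ge\Lambda(\gamma)$.*

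*Proof.* Put
$$\varrho=\frac{x\cos x}{1-\sin x},\qquad t=\sqrt{4\gamma s+x^2},\qquad\Theta(t)=t+2\arctan(t/\varrho).$$
Since $x/\varrho=\tan(\pi/4-x/2)$, we have $\Theta(x)=\pi/2$. Also, $\varrho^2+x^2=2x^2/(1-\sin x)$. For real $t$,
$$(\varrho+\mathrm it)^2e^{\mathrm it}=(\varrho^2+t^2)e^{\mathrm i\Theta(t)}=A(t)+\mathrm iB(t),$$
where
$$A(t)=(\varrho^2-t^2)\cos t-2\varrho t\sin t,\qquad B(t)=(\varrho^2-t^2)\sin t+2\varrho t\cos t.$$

Since $A$ is even, $G_x(s)=-\alpha_xA(t)/(4\gamma)$ is entire in $s$. It has the required growth, because $|\operatorname{Im}t|$ and $2\sqrt\gamma|\operatorname{Im}\sqrt s|$ differ by a bounded amount. For $s\ge0$,
$$G_x(s)=-(\alpha_xs+\beta_x)\cos\Theta(t).$$
Thus $G_x(0)=0$ and $G_x'(0)=\alpha_x(\varrho^2+x^2+2\varrho)/(2x)=1$. This proves the first claim.

For the converse, we derive an interpolation formula. Let $\Pi(s)=B(t)/t$, which is entire in $s$ and nonzero where $t=0$. A zero of $B$ satisfies $(\varrho+\mathrm it)^2e^{\mathrm it}=(\varrho-\mathrm it)^2e^{-\mathrm it}$. The two sides have different moduli when $t$ is not real. The zeros of $\Pi$ are therefore the points $0<s^{(1)}<s^{(2)}<\cdots$ at which $\Theta(t)=\pi,2\pi,\dots$. They are simple, $\Pi'(s^{(i)})$ has sign $(-1)^i$, and $\Pi(0)>0$.

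On the circles $|t|=(i+\frac12)\pi$ with $i$ large, we have $|\Pi(s)|\ge C^{-1}|t|e^{|\operatorname{Im}t|}$. For $G\in\mathcal A_\gamma$, the function $G(s)/(s^2\Pi(s))$ is thus $O(|s|^{-3/2})$ on the corresponding circles in the $s$-plane. The residue theorem gives
$$1=G'(0)=\sum_{i\ge1}c_iG(s^{(i)}),\qquad c_i=-\frac{\Pi(0)}{(s^{(i)})^2\,\Pi'(s^{(i)})}.\tag{6}$$
The coefficient $c_i$ has sign $(-1)^{i+1}$. Applying (6) to $G_x$ shows that $\sum_i|c_i|(\alpha_xs^{(i)}+\beta_x)=1$.

Now suppose that $|G|\le\alpha s+\beta$. After an arbitrarily small increase, we may assume $\alpha,\beta>0$. The ratio $\beta_x/\alpha_x$ takes every positive value, so $(\alpha,\beta)=a(\alpha_x,\beta_x)$ for some $x$ and some $a>0$. Formula (6) gives $a\ge1$. Hence $\alpha+\beta\ge\Lambda(\gamma)$. □

### 6.2 The Value of Unlabeled Data

Under (1), put
$$\gamma=c\max\{1-2b,0\}=\lim\frac mN\max\Big\{\log\frac{n^2}{Nd},\,0\Big\}.$$
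For $\gamma>0$, choose a minimizer $x$ in the definition of $\Lambda(\gamma)$, and set $h_0(\gamma)=\alpha_x/(1+2\alpha_x)>0$. For example, $\Lambda(1)\approx0.40$ and $h_0(1)\approx0.14$.

**Theorem 5.** *The limit $V=V(b,c)$ has the following properties.*

*(i) For every noise model, with $C$ depending only on the model and $b$,*
$$\max\{E_K,\ E_1\Lambda(\gamma)\}\le V\le\min\{E_1,\ E_K+C/c\}.$$

*(ii) For two-level noise and every $h\in(0,1)$, we have $V=\frac h2\Lambda(\gamma)$.*

*(iii) For one-sided noise, $V\ge\frac h2\Lambda(\gamma)$, with equality if $\gamma=0$ or $h\le h_0(\gamma)$. For $h\le1/2$, we also have $V\le\frac h2\Lambda(\gamma)+\frac{h^2}2$.*

*Proof.* (i) Let $\ell$ and $P$ be best approximations to $y$ of degrees at most $1$ and $K$. The choice $F=s\ell(\eta)$ gives $V\le E_1$. Next, take $\chi\in\mathcal B(2\sqrt{1-Kb})$ with $1-\chi=O(w^{2K})$. The function $F=s(1-\chi(\sqrt{cs}))P(\eta)$ satisfies (3) with $\alpha=E_K$ and $\beta=C/c$.

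Conversely, let $F$ satisfy (3). Dividing by $s$ gives $E_K\le\alpha+\beta/s$ for all $s>0$, so $\alpha\ge E_K$. This also settles the case $K=1$, in which $\gamma=0$.

If $K\ge2$, then $\tau_2=2\sqrt\gamma$. By Hahn–Banach, there is a signed measure $\Delta$ on $S$ of total variation one that annihilates $1$ and $\eta$ and has $\int y\,d\Delta=E_1$. Define
$$G(s)=\frac1{E_1}\int\big(sy(\eta)-F(s,\eta)\big)\,d\Delta=s-\frac1{E_1}\sum_{k=2}^Kf_k(\sqrt s)\int\eta^k\,d\Delta.$$
Then $G\in\mathcal A_\gamma$ and $|G|\le(\alpha s+\beta)/E_1$ on $[0,\infty)$. Theorem 4 gives $\alpha+\beta\ge E_1\Lambda(\gamma)$.

(ii) By (i), only the upper bound for $\gamma>0$ remains. Use the minimizer $x$ chosen above, and construct $G_x$ with a parameter $\gamma'\in(0,\gamma)$. Take $\chi\in\mathcal B(2\sqrt\gamma-2\sqrt{\gamma'})$ whose $\varphi$ is a probability density, and put $G(s)=G_x(s)\chi(\sqrt s)$. By (F3), the function $G(w^2)$ lies in $\mathcal B(\tau_2)$. Moreover, $G(s)=s+O(s^2)$ at zero, and
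$$|G(s)|\le\bar G(s):=\alpha_xs+\beta_x\gamma/\gamma'\qquad(s\ge0).$$

Let $\ell(\eta)=\eta+h/2$ and $P(\eta)=\eta(2-h-\eta)/(1-h)$. The quadratic $P$ agrees with $y$ at $0$, $1-h$ and $1$. Set
$$F(s,\eta)=sP(\eta)+G(s)\big(\ell(\eta)-P(\eta)\big).$$
The coefficients of $\eta$ and $\eta^2$ are $O(s)$ and $O(s^2)$ at zero, so $F\in\mathcal T$. Furthermore,
$$F-sy=G\cdot(\ell-y)+(s-G)(P-y).\tag{7}$$
On $\{0,1-h,1\}$, this is at most $\frac h2\bar G$ in absolute value. Let $\gamma'\uparrow\gamma$.

(iii) The lower bound and the case $\gamma=0$ follow from (i). Otherwise, use the same $F$. Let $\eta\in[1-h,1]$ be at distance $r$ from the nearer endpoint. Then $|\ell-y|=h/2-r$ and $|P-y|=r(h-r)/(1-h)$. By (7),
$$|F-sy|\le\bar G\cdot\Big(\frac h2-r\Big)+(s+\bar G)\,\frac{r(h-r)}{1-h}.$$
If $h\le1/2$, the right-hand side is at most $\frac h2\bar G+\frac{h^2}2s$.

If $h\le h_0(\gamma)$, then $(1+1/\alpha_x)h/(1-h)\le1$. Since $s\le\bar G/\alpha_x$, the right-hand side is then at most $\frac h2\bar G$. Let $\gamma'\uparrow\gamma$ in both cases. □

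**Corollary 3** (Threshold for Unlabeled Data)**.** *Let $M$ and $n$ be as in (1). If $m=o(N/L)$, including $m=0$, then $\mathcal E\to E_1$. If $mL/N\to\infty$, then $\limsup\mathcal E\le E_K$.*

*Proof.* The risk $\mathcal E$ is nonincreasing in $m$. Apply Corollary 2 and Theorem 5(i). Letting $c\to\infty$ proves the second claim, and letting $c\to0$ proves the lower bound in the first.

For the matching upper bound, run the learner of Section 4.3 with $F=s\ell(\eta)$, where $\ell$ is a best affine approximation to $y$. Estimate $s_j\eta_j$ by $\omega Z_j$, and estimate $s_j$ by $\omega$ times the number of labeled occurrences of $j$. Both estimators are unbiased, with variance at most $\omega s_j=o(M)s_j$. The proof of Corollary 1 therefore applies. □

For two-level noise, $E_2=0$. Taking $b$ just below $1/2$, and then close to $0$, gives the separation stated in the introduction.

*Remark 2.* For two-level noise, the sample sizes enter the limit only through $\gamma$. Within the scaling (1), doubling the unlabeled sample is worth exactly as much as squaring $n^2/(Nd)$.

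*Remark 3.* Under one-sided noise, the weights of [1] are $1/\eta_j$ on observed positives and $1-y_j$ on observed negatives. They are therefore identifiable in our setting. Nevertheless, $V(b,c)>0$ for every finite $c$, even for $d=1$. Hence the $O(n^{-1/2}+m^{-1/2})$ bound of [1, Corollary 1] cannot hold with a constant independent of $N$ for any method that estimates the weights from these data, even with exact class-priors. Section 5 of [1] assumes two unlabeled populations with different class-priors, and our lower bound does not apply to that setting.

## 7 Conclusion

We studied noisy labels and unlabeled data on a large finite domain with deterministic true labels. Under the scaling (1), the minimax excess risk of proper learners converges to a band-limited approximation error. For two-level noise, and for one-sided noise with $h\le h_0(\gamma)$, this error is $\frac h2\Lambda(\gamma)$.

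The closed form for general one-sided noise with larger $h$ remains open. So do the exact constant for improper learners and the boundary cases where $1/b$ is an integer. Our learner solves a linear program indexed by the hypothesis class, and we make no claim about its computational efficiency.
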